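\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\prob}[1]{\mathsf{Pr}\left(#1\right)}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Constant-Factor Policies for Restless Multi-armed Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study restless bandits whose arms are two-state Markov chains that are seen only through noisy signals, and whose transition probabilities change when they are sampled. Meshram, Manjunath and Gopalan introduced this model, proposed Whittle's index for it, and asked for policies with a performance guarantee.

We first show that no index policy has a constant-factor guarantee. Each one earns at most a fraction $2/\sqrt N$ of the optimum on some instance with at most $N$ arms. Our main result is a policy, computable in polynomial time, that earns a universal constant fraction of the optimal discounted reward. There is no restriction on the transition probabilities, the signals, the discount factor or the initial beliefs, and indexability is not needed. The proof also gives an explicit expression for the optimal value up to a constant factor. The constant is small in this generality. When the initial beliefs are stationary we obtain $1/3$, and $1/2$ if the unsampled chains are nonnegatively correlated. The latter is the best possible against Whittle's relaxation.
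\end{abstract}

\section{Introduction}

In a restless multi-armed bandit, a sampler divides its attention among arms that keep changing whether or not they are sampled. In the \emph{hidden Markov bandit} of Meshram, Manjunath and Gopalan \cite{MMG}, each arm has a good and a bad state. A sample returns only a noisy signal of the state, and it also alters the law of the next transition. This paper asks whether an efficiently computable policy can be guaranteed a fixed fraction of the optimal reward in this model.

\subsection{Motivation}

Two applications are described in \cite{MMG}. The first is transmission over bursty channels when success and failure are both possible in either state. The second is the placement of advertisements, where showing an item changes the user's interest in it. Repetition may exhaust that interest, so that the item needs a rest. It may also build the interest up, so that an interruption is costly.

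The usual approach is to prove that each arm is indexable and then to use Whittle's policy \cite{Whittle}. Indexability ensures that this policy is well defined, but it gives no bound on the reward. For this reason \cite{MMG} closes with two questions: whether the value function has provably good approximations, and whether some policy has a guaranteed approximation ratio. We answer both, up to a constant factor, for the whole model.

\subsection{Literature Overview}

Work on noisy observations has concentrated on a single arm. In \cite{MMG}, threshold optimality and indexability are proved for weakly correlated chains and discount factor below $1/3$, and approximate versions are given for small discount factors. For one-sided errors and transitions that do not depend on the action, Liu, Weber and Zhang \cite{LWZ} obtain wider sufficient conditions. For the same model, Ni\~no-Mora \cite{NM26} verifies the partial conservation law conditions for indexability in several threshold regimes. Performance with unequal arms is assessed numerically in these papers.

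General restless bandits are PSPACE-hard \cite{PT}, and the classical guarantee for Whittle's policy is asymptotic and conditional \cite{WW}. Guarantees for finitely many arms are known when a sample \emph{reveals} the state. Liu and Zhao \cite{LZ} treat identical channels. For unequal, positively correlated channels and average reward, Guha and Munagala \cite{GM} obtain the ratio $1/68$. Guha, Munagala and Shi \cite{GMS} improve this to $1/(2+\epsilon)$ and extend it to their class of monotone bandits, in which a sample again reveals the state. This is the work closest to ours. It also shows that the myopic policy can be arbitrarily poor, that Whittle's policy can be arbitrarily poor for non-preemptive machine replenishment, and that every index policy loses some constant factor; see also \cite{Ortner}. Kleinberg and Immorlica \cite{KI} give an approximation scheme for arms whose reward is a known concave function of the time since the last sample.

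We know of no earlier constant-factor guarantee for restless arms with both noisy signals and action-dependent transitions.

\subsection{Summary of the Contributions}

Theorem~\ref{thm:index} shows that no index policy, including Whittle's, has a constant-factor guarantee in this model.

Theorem~\ref{thm:main} is the main result. It determines the optimal value of every instance up to a universal factor, and gives a policy that attains it up to such a factor. The computation consists of a fractional knapsack problem and one small linear program. The proof divides the periods that an arm spends in the good state into three kinds, according to how they begin. An information inequality limits how fast any policy can discover these periods, and a fixed sequential test matches the limit.

Theorem~\ref{thm:stat} gives the ratios $1/2$ and $1/3$ for stationary initial beliefs. Proposition~\ref{prop:ex} shows that Whittle's policy can be arbitrarily poor even then.

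We borrow several tools. The test is a one-sided version of Wald's \cite{Wald}, and the information inequality uses the standard Hellinger process argument \cite{JS}. Scheduling with truncated mean lengths comes from the stochastic knapsack literature \cite{DGV,GKMR}. The balanced Lagrange multiplier in Theorem~\ref{thm:stat} is the idea of \cite{GMS}. Our addition there is a convexity lemma that takes the place of their structural assumptions.

\section{Model Description and Preliminaries}

There are $N$ independent arms with states in $\{0,1\}$, and slots $t=0,1,\ldots$. We write $A_n(t)=1$ if arm $n$ is sampled in slot $t$, and $A_n(t)=0$ if it is idle. From state $i$, arm $n$ moves to state $0$ with probability $\lambda_{n,i}$ if idle and $\mu_{n,i}$ if sampled. A sample in state $i$ earns $\eta_{n,i}\ge0$ and produces a binary signal that equals $1$ with probability $\rho_{n,i}$. Given the state, the signal and the transition are independent. Only the signals are observed, and idle arms earn nothing. We label the states so that $\eta_{n,0}\le\eta_{n,1}$. All the probabilities are arbitrary numbers in $[0,1]$.

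Let $\mathcal H_t$ be the history of actions, signals and random choices before slot $t$. The \emph{belief} $x_n(t)$ is the probability, given $\mathcal H_t$, that arm $n$ is in state $1$. It equals $1-\pi_n(t)$ in the notation of \cite{MMG}. The initial beliefs $x_n=x_n(0)$ are arbitrary. The arms remain independent given $\mathcal H_t$.

There are $K\le N$ samplers, so at most $K$ arms are sampled in a slot. Let $V^*$ be the largest expected total reward with discount factor $\beta\in(0,1)$, and put $H=1/(1-\beta)$. In \cite{MMG}, exactly one arm is sampled in each slot. A forced sample can damage an arm, so we need the following lemma. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:idle}
Any policy can be converted into one that samples exactly $K$ arms in every slot and earns at least $1-K/N$ times as much.
\end{lemma}

\begin{remark}
For $K=1$ and $N\ge2$, all our guarantees therefore carry over to the model of \cite{MMG} with the extra factor $1-1/N\ge1/2$. That model also allows a reward $\eta_{n,2}$ for an idle arm. Nonnegative rewards of this kind add at most $H\sum_n\eta_{n,2}$ to $V^*$, and sampling $K$ random arms collects a fraction $1-K/N$ of this sum. A coin toss between that policy and ours retains a constant factor.
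\end{remark}

\section{Index Policies Have No Constant Guarantee}

An \emph{index rule} assigns to an arm a number that depends only on its parameters, its belief and $\beta$. Its policy samples the arm with the largest index, and breaks ties in favor of the smallest label. Whittle's policy and the myopic policy are of this form.

\begin{theorem}\label{thm:index}
Let $K=1$, $N\ge2$ and $\beta=1-1/N$. For every index rule there is an instance with at most $N$ arms, and with $\rho_{n,i}=\eta_{n,i}$, on which its policy earns at most $2V^*/\sqrt N$.
\end{theorem}

\begin{IEEEproof}
We use two types of arm. Both start in state $1$, and for both, state $0$ is absorbing and earns nothing. Type B has $\eta_1=1$. It keeps its state while idle and moves to $0$ when sampled. Type C has $\eta_1=1/\sqrt N$. It keeps its state while sampled and moves to $0$ when idle.

Suppose that at belief $1$ the index of B is at least that of C. With the two arms B and C, in this order, the policy samples B first and earns $1$ in total. Sampling C forever earns $\sqrt N$.

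Otherwise take one arm of type C and $N-1$ of type B. The policy samples C forever and earns $\sqrt N$. Sampling each B once earns $N(1-\beta^{N-1})\ge N/2$.
\end{IEEEproof}

\begin{remark}
Whittle's relaxation, which constrains only the expected discounted number of samples, cannot serve as the benchmark either. Take $N$ arms that are each worth $1$ in slot $0$ and nothing afterwards. For $K=1$ and $H\ge N$, the relaxation has value $N$, whereas $V^*=1$.
\end{remark}

\section{A Constant-Factor Policy for Arbitrary Arms and Beliefs}

We drop the subscript $n$ when discussing one arm, and write
\[
a=1-\lambda_0,\qquad \alpha=1-\lambda_1,\qquad b=1-\mu_0,\qquad \kappa=1-\mu_1,\qquad \eta=\eta_1 .
\]
A \emph{spell} is a maximal run of slots in state $1$. After an idle slot, a spell begins from state $0$ with probability $a$, and an existing spell survives with probability $\alpha$. After a sample, these probabilities are $b$ and $\kappa$. Let $\nu_i$ be the law of the signal in state $i$, and let
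\[
\iota=1-\sum_z\sqrt{\nu_0(z)\nu_1(z)}
\]
be the squared Hellinger distance between the two laws. With the conventions $1/0=\infty$ and $0^0=1$, define
\[
L=\frac1{1-\beta\kappa},\qquad T=\frac1{1-\beta\alpha},\qquad
\ell=\lfloor L\rfloor,\qquad k=\lfloor\min\{T,1/a\}\rfloor,\qquad
\tau=\min\{\ell,\lceil1/\iota\rceil\}.
\]
Roughly, a spell is worth $\eta L$, it takes $\tau$ samples to test for one, and the arm should rest for $k$ slots between tests. The integers $\ell,k,\tau$ are positive. Since $(1-1/u)^{u-1}\ge1/e$ for $u\ge1$,
\begin{equation}\label{eq:e}
(\beta\kappa)^j\ge1/e\quad(j<\ell),\qquad\qquad(\beta\alpha)^j\ge1/e\quad(j<k).
\end{equation}
Call an arm \emph{regular} if $\beta bL<1$.

\subsection{Three Benchmarks and the Main Result}

The first benchmark accounts for state $0$ and for spells created by sampling. Let
\[
s=\frac{\eta_0+\beta bL\,\eta}{1+\beta bL},
\]
and let $U_0$ be $H$ times the sum of the $K$ largest $s_n$.

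The second accounts for spells that begin after an idle slot. With $C=\tau+akL$, and with $n$ ranging over the regular arms, let
\begin{equation}\label{eq:U1}
U_1=\max\Big\{\beta H\sum_n y_na_nk_n\eta_nL_n\ :\ \sum_nC_ny_n\le K,\quad 0\le y_n\le\frac1{k_n+C_n}\Big\}.
\end{equation}
The variable $y_n$ is the rate at which arm $n$ is tested.

The third accounts for spells present in slot $0$. Let $\mathcal D_n$ be the set of $d\in\{1,2,4,\ldots\}$ with $(\beta\alpha_n)^{d-1}\ge1/(2N)$. For regular $n$ and $d\in\mathcal D_n$, the variable $y_{n,d}\ge0$ is the probability of starting a test of arm $n$ before slot $d$. Let
\begin{equation}\label{eq:U2}
U_2=\max\ \sum_{n,d}y_{n,d}\,x_n(\beta\alpha_n)^{d-1}\eta_nL_n
\end{equation}
subject to $\sum_dy_{n,d}\le1$ for each $n$ and, for each $t\in\bigcup_n\mathcal D_n$,
\begin{equation}\label{eq:load}
\sum_n\sum_{d\le t}y_{n,d}\Big(\min\{\tau_n,t\}+x_n\alpha_n^{d-1}\min\{\ell_n,t\}\Big)\le Kt .
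\end{equation}

\begin{theorem}[Constant-factor approximation]\label{thm:main}
For every restless multi-armed hidden Markov bandit, every $\beta\in(0,1)$ and all initial beliefs,
\begin{equation}\label{eq:upper}
V^*\le 2U_0+157U_1+52U_2 .
\end{equation}
The policies $\phi_0,\phi_1,\phi_2$ of Section~\ref{sec:pol} earn at least $U_0$, $U_1/870$ and $U_2/48$, respectively. Consequently, there is a universal constant $c_0>0$ such that a policy earning at least $c_0V^*$ can be computed in time polynomial in the binary length of the instance.
\end{theorem}

\subsection{The Cost of Finding a Spell}

A \emph{session} samples an arm in consecutive slots. It stops after $\ell$ samples, or as soon as its signals $z_1,\ldots,z_j$ satisfy
\[
2\prod_{i\le j}\nu_1(z_i)\le\prod_{i\le j}\nu_0(z_i).
\]
A \emph{trial with target $\theta$} may be made when the current belief $\xi$ is at least $\theta$. It runs a session with probability $\theta/\xi$, read as $0$ if $\theta=0$, and otherwise takes no sample.

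\begin{lemma}\label{lem:trial}
Consider a trial with target $\theta$ on a regular arm, given any history. Its expected reward, discounted to its first slot, is at least $\theta\eta L/4$. Its number of samples $\sigma$ satisfies $\prob{\sigma>j}\le q_\theta(j)$, where $q_\theta$ does not depend on the history and, for all $t$,
\[
\sum_{j<t}q_\theta(j)\le\theta\min\{\ell,t\}+3\min\{\tau,t\}.
\]
\end{lemma}

The next lemma limits what any policy can do. Fix a policy, an arm and a slot $u$. Let $t_0<t_1<\cdots$ be the slots from $u$ onwards in which the arm is sampled. Let $m_j=t_j-u-j$ be the number of idle slots between $u$ and $t_j$. Terms with $t_j=\infty$ are taken to be zero. Write $\nu_\xi=\xi\nu_1+(1-\xi)\nu_0$, let $Z(t)$ be the signal in slot $t$, and put
\[
\Lambda_j=\prod_{i<j}\frac{\nu_1(Z(t_i))}{\nu_{x(t_i)}(Z(t_i))}.
\]
Suppose that, given $\mathcal H_u$, a spell begins in slot $u$ with probability $\zeta$. By Bayes' rule, the probability given $\mathcal H_{t_j}$ that such a spell began and still continues in slot $t_j$ is
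\begin{equation}\label{eq:post}
\zeta\,\alpha^{m_j}\kappa^j\Lambda_j .
\end{equation}

\begin{lemma}[Information inequality]\label{lem:info}
Let $\psi:\{0,1,\ldots\}\to[0,1]$ be nonincreasing, and let $g_j=\E[\psi(m_j)\Lambda_j\mid\mathcal H_u]$. Then $1\ge g_0\ge g_1\ge\cdots$, and
\begin{align}
\sum_{j\ge0}(\beta\kappa)^jg_j&\le\frac LJ\sum_{j<J}g_j&&\text{for }1\le J\le\ell,\label{eq:avg}\\
\sum_{j<J}g_j&\le14\sum_{j<J}\E[\psi(m_j)\mid\mathcal H_u]&&\text{for }1\le J\le\tau.\label{eq:info}
\end{align}
\end{lemma}

Inequality \eqref{eq:info} says that the first $\tau$ samples of a spell are taken almost blindly. Up to a constant factor, the policy takes as many of them whether or not the spell is there.

\subsection{The Upper Bound}

\begin{IEEEproof}[Proof of \eqref{eq:upper}]
Fix any policy. We split its reward into three parts.

\emph{Part 0: irregular arms, state $0$, and spells that begin after a sample.}
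An irregular arm has $\eta\le2s$, so each of its samples earns at most $2s$. For a regular arm, let $M_0$ be the expected discounted number of samples in state $0$. Let $M_1$ be that number for spells that begin after a sample.

The $(j+1)$th sample of a spell comes at least $j$ slots after the spell begins, and requires it to survive $j$ samples. A spell therefore receives at most $L$ samples in expectation, discounted to its beginning. Thus $M_1\le\beta bLM_0$. As $\eta_0\le\eta$, this gives $\eta_0M_0+\eta M_1\le s(M_0+M_1)$.

Each arm receives at most $H$ discounted samples, and all arms together at most $KH$. So this part is at most $2U_0$.

\emph{Part 1: spells of regular arms that begin after an idle slot.}
We may assume $a>0$. Let $G$ be the expected discounted number of samples of the arm in these spells. Put
\[
y=\frac{G}{\beta HakL},\qquad
w=\frac1{2\beta H}\sum_{t\ge1}\beta^t\big(1+(1-\beta)t\big)\prob{A(t)=1}.
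\]
The weights in $w$ sum to one, so $w_n\le1$ and $\sum_nw_n\le K$. In each slot $u\ge1$, such a spell begins with probability at most $a$. Hence $G\le\beta HaL$. Clearly also $G\le2\beta Hw$. These two bounds read
\begin{equation}\label{eq:easy}
ky\le1,\qquad akL\,y\le2w .
\end{equation}

For a third bound, use \eqref{eq:post} for each $u\ge1$, with $\zeta\le a$ on the event $A(u-1)=0$. Apply Lemma~\ref{lem:info} with $\psi(m)=(\beta\alpha)^m$ and $J=\tau$. This gives
\[
G\le\frac{14aL}{\tau}\,\E\sum_{u\ge1}\one\{A(u-1)=0\}\sum_{j<\tau}\beta^{u+m_j}\alpha^{m_j},
\]
where $t_j$ and $m_j$ depend on $u$. By \eqref{eq:e}, $\beta^{u+m_j}=\beta^{t_j-j}\le e\beta^{t_j}$.

Now collect the terms that belong to a sample in slot $t$. Distinct slots $u\le t$ with $A(u-1)=0$ give distinct idle counts $m\in\{0,\ldots,t-1\}$. These terms therefore total at most $e\beta^t\sum_{m<t}\alpha^m$. Since $1/T=(1-\alpha)+\alpha(1-\beta)$, we have $\sum_{m<t}\alpha^m\le T(1+(1-\beta)t)$. It follows that
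\[
G\le28e\,\beta H\,aLTw/\tau,\qquad\text{and so}\qquad\tau y\le77\,wT/k .
\]
If $T\le1/a$, then $T\le2k$ and $\tau y\le154w$. Otherwise $ak\ge1/2$, and \eqref{eq:easy} gives $\tau y\le Ly\le4w$. In both cases $Cy\le156w$ and $(k+C)y\le157$. Hence $(y_n/157)$ is feasible in \eqref{eq:U1}, and this part is $\sum_n\eta_nG_n\le157U_1$.

\emph{Part 2: spells of regular arms that are present in slot $0$.}
Take $u=0$ and $\zeta=x$. For each power of two $d$, set
\[
y_d=\frac1\ell\sum_{j<\ell}\E\big[(\beta\alpha)^{m_j-d+1}\Lambda_j\,;\ d\le m_j+1<2d\big].
\]
For each $j$ the events are disjoint, so $\sum_dy_d\le1$. By \eqref{eq:post}, and \eqref{eq:avg} with $J=\ell$, the reward from this spell is
\begin{equation}\label{eq:init}
\eta x\sum_{j\ge0}(\beta\kappa)^j\,\E[(\beta\alpha)^{m_j}\Lambda_j]\le\sum_dy_d\,x(\beta\alpha)^{d-1}\eta L .
\end{equation}

We check \eqref{eq:load}. Let $t$ be a power of two, and let $S$ be the expected number of samples of the arm in the first $3t$ slots. If $j<t$ and $m_j\le2t-2$, then $t_j<3t$. The averages of a nonincreasing sequence are nonincreasing. So for $J=\min\{\tau,t\}$, Lemma~\ref{lem:info} gives
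\[
J\sum_{d\le t}y_d\le\sum_{j<J}\E[\Lambda_j;\,m_j\le2t-2]\le14S .
\]
For $J=\min\{\ell,t\}$, monotonicity likewise gives
\[
J\sum_{d\le t}y_d\,x\alpha^{d-1}\le\sum_{j<J}\E[x\alpha^{m_j}\Lambda_j;\,m_j\le2t-2]\le eS .
\]
The last step holds because \eqref{eq:post} is a probability, so that $x\alpha^{m_j}\Lambda_j\le\kappa^{-j}\le e$ by \eqref{eq:e}.

We have $\sum_nS_n\le3Kt$ and $3(14+e)<51$. Hence the numbers $y_{n,d}/51$ with $d\in\mathcal D_n$ are feasible, and the corresponding terms of \eqref{eq:init} total at most $51U_2$. The other terms of arm $n$ total at most $x_n\eta_nL_n/(2N)$. This is at most $U_2/N$, because setting $y_{n,1}=1/2$ and all other variables to zero is feasible. So this part is at most $52U_2$.
\end{IEEEproof}

\subsection{The Three Policies}\label{sec:pol}

\begin{IEEEproof}[Proof of the rest of Theorem~\ref{thm:main}]

\emph{Policy $\phi_0$.} Sample the $K$ arms with the largest $s_n$ forever.

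For an arm that is always sampled, a cycle from state $0$ to the next slot in state $0$ has expected discounted reward $\eta_0+\beta bL\eta$. Its expected discounted length is $1+\beta bL$. The arm thus earns $Hs$ from state $0$. It earns at least as much from state $1$, because $\eta\ge s$. So $\phi_0$ earns at least $U_0$.

\emph{Policy $\phi_1$.} Let $(y_n)$ be optimal in \eqref{eq:U1}, and let $\theta_n=2a_nk_n/5$. In each slot $t$, each regular arm $n$ independently makes a request with probability $y_n/16$. Requests are examined in any order. A request is accepted if
\begin{enumerate}
\item $t\ge k_n-1$,
\item no earlier visit to arm $n$ meets the slots $t-k_n+1,\ldots,t$, and
\item a sampler is free.
\end{enumerate}
An accepted request starts a \emph{visit}. The visit makes a trial with target $\theta_n$, starting in slot $t$ if $x_n(t)\ge\theta_n$ and in slot $t+1$ otherwise. It holds its sampler in slot $t$ and until the trial ends.

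We first check that a delayed trial is allowed. If $k=1$ and $x(t)<\theta\le2/5$, then $x(t+1)\ge3a/5\ge\theta$. If $k\ge2$, then $\alpha\ge1-1/k$ and $a\le1/k$, so $\alpha-a\ge1-2/k\ge0$. The arm has been idle for $k$ slots, and an idle slot maps the belief $\xi$ to $a+(\alpha-a)\xi$. Therefore
\[
x(t+1)\ge a\sum_{j<k}(1-2/k)^j\ge\frac{ak}2(1-e^{-2})\ge\theta .
\]

By Lemma~\ref{lem:trial}, a visit still holds its sampler $j\ge1$ slots after its request with probability at most $q_\theta(j-1)$. Also $1+\sum_jq_\theta(j)\le4C$. So the expected number of arms that make a request in slot $t$, or are then in an earlier visit, is at most $\sum_n4C_ny_n/16\le K/4$. By Markov's inequality, with probability at least $3/4$ there are fewer than $K$ such arms other than $n$. Similarly, condition 2 fails with probability at most $(k_n+4C_n)y_n/16\le1/4$.

Both events are independent of the request of arm $n$ in slot $t$. Hence, for $t\ge k_n-1$, a visit to $n$ starts with probability at least $y_n/32$. By Lemma~\ref{lem:trial} and \eqref{eq:e}, the arm earns at least
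\[
\sum_{t\ge k-1}\beta^{t+1}\,\frac{y}{32}\cdot\frac{\theta\eta L}4
=\frac{\beta^kH\,y\,ak\,\eta L}{320}\ge\frac{\beta H\,y\,ak\,\eta L}{320e}.
\]
Since $320e<870$, the policy earns at least $U_1/870$.

\emph{Policy $\phi_2$.} Let $(y_{n,d})$ be optimal in \eqref{eq:U2}. Each regular arm independently draws the deadline $d$ with probability $y_{n,d}/6$. With the remaining probability it is discarded. The arms queue in order of increasing deadline. Whenever a sampler is free, the first arm leaves the queue. If the current slot $t$ is less than its deadline $d$, it receives a trial with target $x\alpha^{d-1}$. If no session starts, the sampler passes to the next arm in the same slot. The trial is allowed because the arm has never been sampled, so $x(t)\ge x\alpha^t\ge x\alpha^{d-1}$.

Condition on arm $n$ drawing $d$. It misses its trial only if arms ahead of it occupy all $K$ samplers throughout the slots $0,\ldots,d-1$. In that case the lengths of their sessions, each truncated at $d$, sum to at least $Kd$. Their deadlines are at most $d$. By Lemma~\ref{lem:trial} and \eqref{eq:load}, the mean of this sum is at most $3Kd/6$. So arm $n$ receives its trial with probability at least $1/2$. The trial then earns at least $x(\beta\alpha)^{d-1}\eta L/4$. Summing over $n$ and $d$ gives $U_2/48$.

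\emph{Computation.} Problem \eqref{eq:U1} is solved by sorting. The linear program \eqref{eq:U2} has $O(N\log(2NH))$ variables and constraints. The powers in its coefficients lie in $[1/(2N),1]$. They can be computed to a fixed relative accuracy in polynomial time by repeated squaring, and this rounding affects only $c_0$. Finally, choose the policy with the largest of the three guarantees, and apply \eqref{eq:upper}.
\end{IEEEproof}

\begin{remark}
The benchmarks depend on the signals of an arm only through $\tau$. Up to a universal factor, the Hellinger distance is therefore all that matters about the feedback. The proof applies unchanged to any finite signal alphabet.
\end{remark}

\begin{remark}
We have not optimized the constant. The proof gives $c_0\approx7\times10^{-6}$. The content of the theorem is that the ratio does not deteriorate with the number of arms, the horizon, the mixing times or the noise.
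\end{remark}

\section{Special Case: Stationary Initial Beliefs}

An idle slot maps the belief $\xi$ to $\gamma(\xi)=a+\delta\xi$, where $\delta=\lambda_0-\lambda_1$. In this section each initial belief is a fixed point $p$ of $\gamma$. This is the natural prior when the arms have not been sampled before. The transitions under sampling and the signals remain arbitrary.

Let $V_c$ be the value function of a single arm that is charged $c$ for each sample. It is nonnegative, and it is convex in the belief \cite{Astrom}. Define
\[
f_c(\xi)=V_c(\xi)-\beta V_c(\gamma(\xi))\ge0,\qquad h(c)=f_c(p)=(1-\beta)V_c(p).
\]
Idling is optimal if $f_c(\xi)=0$, and sampling is optimal if $f_c(\xi)>0$. The function $h$ is continuous and nonincreasing. Whittle's relaxation is the bound
\begin{equation}\label{eq:relax}
V^*\le\overline V:=H\min_{c\ge0}\Big(Kc+\sum_nh_n(c)\Big).
\end{equation}

\begin{lemma}\label{lem:convex}
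Let $c\ge0$.
\begin{enumerate}
\item If $\delta\ge0$ and $f_c(\xi)\le h(c)$, then $f_c(\gamma(\xi))\le h(c)$.
\item If $\delta<0$ and $h(c)>0$, then $h(0)\ge h(c)+c/2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:stat}
For stationary initial beliefs, a policy built from the single-arm solutions earns at least $\overline V/3$. If $\lambda_{n,0}\ge\lambda_{n,1}$ for all $n$, it earns at least $\overline V/2$.
\end{theorem}

\begin{IEEEproof}
Let $h^+(c)$ and $h^-(c)$ be the sums of $h_n(c)$ over the arms with $\delta_n\ge0$ and with $\delta_n<0$, respectively.

The first policy uses only the arms with $\delta_n\ge0$. Choose $c^+\ge0$ with $Kc^+=h^+(c^+)$, and call this number $R^+$. Write $f_n$ and $h_n$ for the quantities at charge $c^+$. An arm that is being sampled keeps its sampler as long as $f_n(x_n(t))>0$. Free samplers go to any other arms with $f_n(x_n(t))>0$. No other arm is sampled.

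An arm starts with $f_n=h_n$ and is released only when $f_n=0$. By Lemma~\ref{lem:convex}, every idle arm thus has $f_n\le h_n$. Summing the single-arm Bellman equations along the trajectory shows that the reward equals
\[
\E\sum_{t\ge0}\beta^t\sum_{n:\,\delta_n\ge0}\Big(c^+A_n(t)+h_n-(1-A_n(t))f_n(x_n(t))\Big).
\]
If $K$ arms are sampled, the inner sum is at least $Kc^+$. Otherwise all idle arms have $f_n=0$, and it is at least $h^+(c^+)$. So this policy earns at least $HR^+$. If every $\delta_n\ge0$, then \eqref{eq:relax} gives $\overline V\le2HR^+$, which proves the second claim.

The second policy uses only the arms with $\delta_n<0$. It takes the $K$ of them with the largest $h_n(0)$, or all if there are fewer, and runs each optimally on its own sampler. Write its reward as $HR^-$. Let $c^-$ be the least $c\ge0$ at which fewer than $K$ of the arms with $\delta_n<0$ have $h_n(c)>0$. Then
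\[
R^-\ge Kc^-/2+h^-(c^-).
\]
This is immediate if $c^-=0$. Otherwise it follows from Lemma~\ref{lem:convex} as $c\uparrow c^-$.

Use $c=\max\{c^+,c^-\}$ in \eqref{eq:relax}. If $c=c^+$, we get $\overline V\le H(2R^++R^-)$. If $c=c^-$, we get $\overline V\le H(R^++2R^-)$. The better of the two policies earns at least $\overline V/3$.
\end{IEEEproof}

\subsection{An Example}

Take $K=1$ and two advertisements, both with $\eta_0=0$. Arm C builds interest and has $\eta_1=1$. When idle it moves to state $0$. When sampled it stays in state $1$, and moves from $0$ to $1$ with probability $\epsilon$. Arm B exhausts interest and has $\eta_1=r$. When sampled it moves to state $0$. When idle it stays in state $1$, and moves from $0$ to $1$ with probability $q$. Both arms have $\delta\ge0$. They start from their stationary beliefs, which are $0$ for C and $1$ for B. The signals are arbitrary.

\begin{proposition}\label{prop:ex}
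Let $\beta\to1$, then $\epsilon\to0$, and then $q\to0$.
\begin{enumerate}
\item If $r=2$, the ratio of the reward of Whittle's policy to $V^*$ tends to $0$.
\item If $r=1/q$, then $V^*/\overline V\to1/2$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. In the first case, Whittle's policy repeatedly interrupts C to collect a slightly larger reward from B, and C is almost never in its good state.

\section{Concluding Remarks}

Every restless multi-armed hidden Markov bandit with two-state arms can be solved within a constant factor in polynomial time, although no index rule achieves this. Neither of our guarantees relies on threshold structure or indexability.

The constant for arbitrary initial beliefs is far from those for stationary beliefs, and closing this gap is the most immediate question. We also do not know whether the full model has a polynomial-time approximation scheme. By Proposition~\ref{prop:ex}, a proof of any ratio above $1/2$ needs a benchmark stronger than Whittle's relaxation.

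\appendix

\subsection{Proof of Lemma~\ref{lem:idle}}

Choose a uniformly random set $F$ of $K$ arms. Run the given policy with the arms in $F$ replaced by simulated copies. In each slot, sample the arms outside $F$ that it selects, and bring the number of samples up to $K$ with real arms from $F$. An arm outside $F$ earns the same expected reward as before. Each arm lies outside $F$ with probability $1-K/N$, and all rewards are nonnegative.

\subsection{Proof of Lemma~\ref{lem:trial}}

Let $P_i$ be the law of a session whose signals are independent with law $\nu_i$. Under $P_1$, the product of the ratios $\nu_0/\nu_1$ is a nonnegative supermartingale that starts at $1$. It reaches $2$ with probability at most $1/2$. So $P_1(\sigma>j)\ge1/2$ for $j<\ell$.

The trial starts a session in state $1$ with probability $\theta$. Given this, the $(j+1)$th sample is taken within the same spell with probability $\kappa^jP_1(\sigma>j)$. Since $(\beta\kappa)^j=(1-1/L)^j\ge1-j/\ell$, the reward is at least
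\[
\frac{\theta\eta}2\sum_{j<\ell}\Big(1-\frac j\ell\Big)=\frac{\theta\eta(\ell+1)}4\ge\frac{\theta\eta L}4 .
\]

Under $P_0$, Markov's inequality for the square root of the likelihood ratio gives $P_0(\sigma>j)\le\sqrt2(1-\iota)^j$. Consider the first $t$ samples of a session that starts in state $0$. The expected number of them taken before the arm first enters state $1$ is at most
\[
\sum_{j<t}P_0(\sigma>j)\le\min\{t,\ell,\sqrt2/\iota\}\le\sqrt2\min\{\tau,t\}.
\]
After each of these samples the arm enters state $1$ with probability $b$, and then at most $\ell-1$ further samples follow. The arm is regular, so $b(\ell-1)\le b(L-1)=b\beta\kappa L<1$. Such a session therefore has $\E\min\{\sigma,t\}\le2\sqrt2\min\{\tau,t\}$.

Take $q_\theta(j)$ to be $\theta\one\{j<\ell\}$ plus the probability that a session starting in state $0$ has more than $j$ samples.

\subsection{Proof of Lemma~\ref{lem:info}}

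All expectations are conditional on $\mathcal H_u$. The function $\psi$ is a mixture, of total weight at most one, of the indicators $\one\{m<D\}$ with $D\le\infty$. It is enough to treat one such indicator. Let $E_j=\{m_j<D\}$ and $p_j=\prob{E_j}$. The events $E_j$ decrease, and $E_j$ is determined before the signal in slot $t_j$ is seen.

Given the past, that signal has law $\nu_\xi$ with $\xi=x(t_j)$. So the factor $Y=\nu_1(Z(t_j))/\nu_\xi(Z(t_j))$ has conditional mean at most $1$. By concavity of the square root, $\sqrt Y$ has conditional mean
\[
\sum_z\sqrt{\nu_1(z)\nu_\xi(z)}\ge\xi+(1-\xi)(1-\iota)\ge1-\iota .
\]
The first fact gives $g_{j+1}\le\E[\Lambda_{j+1};E_j]\le g_j$, and $g_0\le1$ is clear. A nonincreasing nonnegative sequence is a mixture of sequences $\one\{j<i\}$ with $i\le\infty$. For these, \eqref{eq:avg} follows from $\min\{i,L\}\le(L/J)\min\{i,J\}$.

Let $\Psi_j=\E[(\sqrt{\Lambda_j}-1)^2;E_j]$, so that $\Psi_0=0$. The two facts about $Y$ and the Cauchy--Schwarz inequality give
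\[
\Psi_{j+1}\le\Psi_j+2\iota\,\E[\sqrt{\Lambda_j};E_j]\le\Psi_j+2\iota\sqrt{g_jp_j},
\qquad
\Psi_j\ge g_j+p_j-2\sqrt{g_jp_j}.
\]
Put $\bar g=\sum_{j<J}g_j$ and $\bar p=\sum_{j<J}p_j$. Then $\sum_{j<J}\sqrt{g_jp_j}\le\sqrt{\bar g\bar p}$. Summing over $j<J$ and using $\iota(J-1)\le1$, we obtain
\[
\bar g+\bar p-2\sqrt{\bar g\bar p}\le\sum_{j<J}\Psi_j\le2\iota(J-1)\sqrt{\bar g\bar p}\le2\sqrt{\bar g\bar p}.
\]
Hence $\bar g\le(2+\sqrt3)^2\bar p\le14\bar p$, which is \eqref{eq:info}.

\subsection{Proof of Lemma~\ref{lem:convex}}

For part 1, let $\varphi(v)=V_c(p+v(\xi-p))-V_c(p)$ for $v\in[0,1]$. This function is convex, $\varphi(0)=0$, and
\[
f_c(p+v(\xi-p))-h(c)=(1-\beta)\varphi(v)+\beta\big(\varphi(v)-\varphi(\delta v)\big).
\]
Convexity gives $\varphi(v)\le v\varphi(1)$. The slope of $\varphi$ over $[\delta v,v]$ is at most its slope over $[\delta,1]$, so $\varphi(v)-\varphi(\delta v)\le v(\varphi(1)-\varphi(\delta))$. This inequality is trivial if $v=0$ or $\delta=1$. Taking $v=\delta$, we get
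\[
f_c(\gamma(\xi))-h(c)\le\delta\big(f_c(\xi)-h(c)\big)\le0 .
\]

For part 2, suppose that $f_c(\xi)=f_c(\gamma(\xi))=0$ for some $\xi$, and let $v=V_c(\gamma(\gamma(\xi)))$. Then $V_c(\gamma(\xi))=\beta v$ and $V_c(\xi)=\beta^2v$. Since $-1\le\delta<0$, both $\gamma(\gamma(\xi))$ and $p$ lie between $\xi$ and $\gamma(\xi)$. Convexity gives $v\le\beta v$. So $v=0$, and then $V_c(p)=0$, which contradicts $h(c)>0$.

Thus the optimal policy that samples exactly when $f_c>0$ samples in slot $0$ and never idles twice in a row. It takes at least $1/(1-\beta^2)\ge H/2$ discounted samples. Without the charge it earns at least $H(h(c)+c/2)$.

\subsection{Proof of Proposition~\ref{prop:ex}}

Sampling C forever earns $(1-o(1))H$ as $\beta\to1$.

\emph{Part 1.} A Whittle index is a charge at which sampling and idling are both optimal. For C, every such charge is at most $1$.

Consider B with a charge $c\le1$. Its value function is $2$-Lipschitz in the belief, because the initial state is forgotten after the first sample. If idling is optimal at $\xi$, then
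\[
(1-\beta)V_c(\xi)=\beta\big(V_c(\gamma(\xi))-V_c(\xi)\big)\le2(1-\xi).
\]
Choose $j$ with $(1-q)^j\le1/4$. Repeatedly idling for $j$ slots and sampling once gains at least $1/2$ per cycle. For $\beta\ge1/2$, this gives $(1-\beta)V_c(\xi)\ge2^{-j-1}/(j+1)$ for all $\xi$. So there is an $m$, depending only on $q$, such that the index of B exceeds $1$ after $m$ idle slots.

Whittle's policy therefore never samples C more than $m$ times in a row. Hence C is in state $1$ with probability at most $m\epsilon$ in any slot. Each spell of B yields at most one reward, so B earns at most $2(1+qH)$. The total is at most $(m\epsilon+2q)H+2$, and the claim follows.

\emph{Part 2.} Fix any policy and an integer $m$. Call a slot \emph{late} if C is sampled in it and in the $m$ preceding slots. Arm C earns at most $1$ in a late slot. The probability that a given slot is not late and yet C earns a reward in it is at most $m\epsilon$.

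Credit the reward of each spell of B, other than the first, to the slot before it begins. Since $rq=1$, the conditional expected credit is at most $1$ in any slot, and at most $(1-q)^m$ in a late slot. Therefore
\[
V^*\le H\big(1+m\epsilon+(1-q)^m\big)+r .
\]
With $m=\lceil\epsilon^{-1/2}\rceil$, this gives $V^*/H\le1+o(1)$.

In \eqref{eq:relax} we have $c+h_C(c)\ge1-o(1)$. For $c\le2$, sample B after every $j=\lceil q^{-1/2}\rceil$ idle slots. This gives
\[
h_B(c)\ge\frac{r(1-(1-q)^j)-2}{j+1}-o(1)=1-o(1).
\]
For $c>2$, the quantity being minimized exceeds $2$. Hence $\overline V/H\ge2-o(1)$. Theorem~\ref{thm:stat} supplies the matching bound $V^*\ge\overline V/2$.

\end{document}
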